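\documentclass[letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}[1]{\langle #1\rangle}
\begin{document}
\title{Colluding against an Oracle that Reports AUC Scores:\\An All-or-Nothing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
A contestant whose guesses have nearly perfect Area Under the ROC Curve (AUC) can deduce a few test labels with certainty. Whitehill, who found this attack, suggested that contestants with very different guesses could collude to deduce many more. We determine how far this idea goes when $m$ contestants guess independently, with any common ROC curve, on a test set of $n$ examples. There is a threshold $m^*=(\ln n-\frac52\ln\ln n)/I$, where $I$ is an explicit constant depending on the ROC curve and the class prevalence. With high probability, $m^*+O(1)$ colluders can deduce every label, whereas $m^*-O(1)$ colluders cannot deduce even one, whatever their computing power. Below the threshold, the number of labelings that fit all the scores is $\exp(\Theta(ne^{-mI}/\sqrt m))$. We also prove an impossibility result for arbitrarily correlated guesses with random tie-breaking.
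\end{quote}
\end{abstract}

\section{Introduction}
Many machine learning contests tell each contestant the AUC of his or her guesses on a hidden test set. Whitehill \cite{W16} showed that this one number, together with the class sizes, can prove that the lowest-ranked examples are negative and the highest-ranked ones are positive. On a roughly balanced test set of size $n$, his attack needs an AUC of $1-O(1/n)$. He remarked that several accurate contestants with very different guesses might collude to infer a large number of labels, but did not analyze this possibility.

We study collusion among contestants whose AUC is any constant $c\in(\frac12,1)$. They do not craft their submissions. Each submits one honest set of guesses, and afterwards they share their guesses and scores. We ask which labels then follow \emph{with certainty}.

For $m$ independent contestants the answer depends on a single quantity,
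\[K=ne^{-mI}/\sqrt m,\]
where the constant $I>0$ is defined in Section~\ref{sec:model}. Up to a constant factor, $K$ is the number of mistakes made by averaging the $m$ rankings. Our {\bf contributions} are these:
\begin{itemize}
\item[(a)] We extend Whitehill's attack to coalitions. Once $K$ is below a small multiple of $m\ln n$, the scores determine all $n$ labels (Propositions~\ref{p:loss} and~\ref{p:all}).
\item[(b)] Our main result is a matching lower bound. While $K$ exceeds a large multiple of $m\ln n$, no label is certain. In fact any $\Omega(K/m)$ labels can be changed arbitrarily and the others adjusted so that all $m$ scores stay exactly the same (Proposition~\ref{p:none}). The passage from no certain label to $n$ certain labels therefore takes only a \emph{bounded} number of extra colluders, and it happens at
\[m^*=\frac{\ln n-\frac52\ln\ln n}{I}.\]
\item[(c)] We treat arbitrarily correlated guesses with random tie-breaking. There, no attack certifies any label unless the condition needed by the extension of Whitehill's attack holds up to a factor polynomial in $m$ and $\ln n$ (Proposition~\ref{p:corr}).
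\end{itemize}

\section{Related Work}
The closest work is by Whitehill. Besides the attack above, \cite{W16} proves that exponentially many labelings can fit a single AUC score. The sequel \cite{W17} counts these labelings by a recursion and asks how several scores would prune them. For independent submissions, we determine the logarithm of the remaining number up to a constant factor. Attacks with crafted submissions are known for the log-loss \cite{A21}.

The problem also belongs to the study of reconstruction from aggregate statistics \cite{DN03}. Liu et al.\ \cite{L25} use integer programming to find facts that hold in every dataset consistent with published census tables. This is our notion of certainty, studied empirically. Sharp thresholds for full recovery are known in the pooled data problem \cite{SC17}, where the measurements are independent of the labels and $\Theta(n/\log n)$ of them are needed. Those lower bounds show that the whole labeling cannot be recovered. Ours has to show that every single label remains open, although the guesses predict almost all of them correctly.

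Our methods come from random integer programming. Rounding a fractional solution and then repairing it with variables that are cheap to flip is the strategy of Dyer and Frieze \cite{DF89}. Counting the cheap sets of flips appears there and in \cite{DDM21}. Exact repair by Fourier inversion is developed in \cite{KLP17,HR19,FS20,BDM23}, and \cite{C26} gives a related theorem for dense subset sums. Lemma~\ref{l:fourier} is a variant of the Fourier argument, with a hypothesis similar to the anti-concentration condition of Borst, Dadush and Mikulincer \cite{BDM23}. Their theorem uses polynomially many independent vectors in dimension $m$. For a window of bounded width we can afford only $O(m\ln n)$ vectors, and ours are dependent and lie in a thin slab.

\section{AUC, Ranks, and Certainty}\label{sec:model}
The ground truth is $y\in\{0,1\}^n$, with $n_0$ negative and $n_1$ positive examples. As in the attack of \cite{W16}, the class sizes are known, each contestant's guesses are distinct, and the oracle is exact. Let $r_t(i)\in\{1,\dots,n\}$ be the rank of example $i$ among the guesses of contestant $t$, in increasing order. That contestant's AUC is
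\[\frac1{n_0n_1}\Big(\sum_i y_ir_t(i)-\frac{n_1(n_1+1)}2\Big).\]
Put $x_i=(r_1(i),\dots,r_m(i))/n\in[0,1]^m$. A labeling $z\in\{0,1\}^n$ has the same class sizes and the same $m$ scores as $y$ exactly when
\begin{equation}\label{e:sat}
\sum_i (z_i-y_i)=0\qquad\text{and}\qquad\sum_i(z_i-y_i)x_i=0 .
\end{equation}
We call such a $z$ \emph{satisfying}. Label $i$ is \emph{certain} if $z_i=y_i$ for every satisfying $z$. A set $T$ of examples is \emph{free} if every assignment of labels to $T$ extends to a satisfying labeling. Adding a contestant can only shrink the set of satisfying labelings. We write $|\cdot|$ for Euclidean length, $\one$ for the all-ones vector, and $s^+=\max(s,0)$.

\subsection{Independent contestants}
Fix $\rho\in(0,1)$ and continuous distribution functions $F_0,F_1$. Let $n_1=\rho n+O(1)$. The guesses $\hat y_{ti}$ are independent, and $\hat y_{ti}$ has distribution $F_{y_i}$. We assume only that the population AUC $c=\int F_0\,dF_1$ lies in $(\frac12,1)$. In this model, constants may depend on $\rho,F_0,F_1$, and ``w.h.p.'' means with probability tending to $1$ as $n\to\infty$, uniformly over the values of $m$ in question.

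Let $U_{ti}=F(\hat y_{ti})$, where $F=(1-\rho)F_0+\rho F_1$, and let $G_b$ be its law in class $b$. The mixture $(1-\rho)G_0+\rho G_1$ is uniform on $[0,1]$, so both laws have bounded densities. Their means satisfy $\mu_1-\mu_0=c-\frac12$. Define
\[I_b(u)=\sup_{\beta\in\mathbb R}\Big(\beta u-\ln\int e^{\beta v}\,dG_b(v)\Big).\]
Since $c<1$, the open interval from $\max(\mu_0,\min\operatorname{supp}G_1)$ to $\min(\mu_1,\max\operatorname{supp}G_0)$ is nonempty. On it, $I_0-I_1$ is continuous and strictly increasing. It changes sign, because $I_b$ vanishes at $\mu_b$ and diverges at the ends of the support of $G_b$. Let $\tau$ be its zero, and set
\[I=I_0(\tau)=I_1(\tau)>0 .\]
At $u=\tau$ the suprema are attained at finite values $\beta_0>0>\beta_1$. For instance, balanced classes with densities $2(1-u)$ and $2u$ give $c=5/6$, $\tau=1/2$ and $I\approx0.23$.

We use two standard facts. Write $U_i=(U_{1i},\dots,U_{mi})$. First, suppose $m=O(\ln n)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ the empirical distribution function of the $U_{ti}$ in class $b$ is within $\frac12n^{-1/3}$ of that of $G_b$, for all $t$ and $b$. Consequently
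\begin{equation}\label{e:dkw}
\|x_i-U_i\|_\infty\le n^{-1/3}\quad\text{for all }i .
\end{equation}
Second, let $p_b$ be the density of $S_i=\sum_t(U_{ti}-\tau)$ in class $b$. Then
\begin{equation}\label{e:tilt}
p_b(s)=\frac Kn\,e^{-\beta_bs}\,q_{b,m}(s),
\end{equation}
where $q_{b,m}/\sqrt m$ is the density of $S_i$ when $G_b$ is reweighted in proportion to $e^{\beta_bu}$. The reweighted law has mean $\tau$ and a bounded density. By the local limit theorem for densities \cite[Ch.~VII]{P75}, $q_{b,m}(s)$ is bounded uniformly in $m$ and $s$, and as $m\to\infty$ it tends to a positive constant, uniformly for bounded $s$.

\section{Pooling AUC Scores: A Simple Example}
Certainty does not require high scores if the guesses happen to complement each other. Let $n=2a+2p$, and let the labels be $a$ zeros, then $p$ copies of the pair $(0,1)$, then $a$ ones. The first contestant ranks the examples in this order. The second reverses the order of the $p$ pairs but keeps the order inside each pair. Both have AUC $1-2p(p-1)/n^2$, which can be placed within $O(1/n)$ of any value in $[\frac12,1]$.

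The sum $r_1(i)+r_2(i)$ is at most $n$ for every negative example and at least $n+2$ for every positive one. The two scores reveal its total over the positive class. That total is the largest possible for $n_1$ examples, and only one set attains it. So these two contestants deduce all $n$ labels, even if each is barely better than chance.

\section{Attack 1: Deducing Labels from Averaged Ranks}
The example generalizes to any rankings. For an affine function $\ell(x)=\lambda_0+\lambda\cdot x$, define the \emph{loss}
\[L_\ell(z)=\sum_i\big(\ell(x_i)^+-z_i\,\ell(x_i)\big).\]
The $i$th term equals $|\ell(x_i)|$ if $z_i\ne\mathbb I[\ell(x_i)>0]$, and is zero otherwise.

\begin{proposition}\label{p:loss}
The coalition can compute $L_\ell(y)$ from its scores. Every example with $|\ell(x_i)|>L_\ell(y)$ has the certain label $\mathbb I[\ell(x_i)>0]$.
\end{proposition}
\begin{proof}
The loss depends on $z$ only through $\sum_iz_i$ and $\sum_iz_ix_i$, so it is the same for all satisfying labelings. Its terms are nonnegative, so none of them exceeds the total.
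\end{proof}

\subsection{Example}
Take $m=1$ and $\ell(x)=nx-n_0-\frac12$. The loss is the number $d=(1-c)n_0n_1$ of misordered pairs, where $c$ is the reported AUC. The first $n_0-d$ and the last $n_1-d$ labels are then certain, which recovers Proposition~1 of \cite{W16}.

For $m=O(\ln n)$ independent contestants, take $\ell(x)=\sum_t(x_t-\tau)$. By \eqref{e:dkw} and \eqref{e:tilt}, w.h.p.\ this rule makes $\Theta(K)$ mistakes if $K\to\infty$, and certifies every label if $K\to0$. The latter requires $m-(\ln n-\frac12\ln\ln n)/I\to\infty$. The next attack saves about $(2/I)\ln\ln n$ colluders.

\section{Attack 2: Search over Labelings of Small Loss}
The coalition can list all labelings whose loss is at most the observed loss, and test each one against the exact scores.

\begin{proposition}\label{p:all}
For independent contestants there is a constant $C$ such that:
\begin{itemize}
\item[(i)] if $K\ge\ln n$, then w.h.p.\ there are at most $e^{CK}$ satisfying labelings;
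\item[(ii)] if $K\le (m\ln n)/C$, then w.h.p.\ $y$ is the only satisfying labeling.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf Part (i).} Here $m=O(\ln n)$. Let $\ell(x)=\sum_t(x_t-\tau)$ and $\beta=1+\max_b|\beta_b|$. By \eqref{e:tilt}, the two sums of independent terms
\[\sum_i\big((1-2y_i)S_i+1\big)^+\qquad\text{and}\qquad\sum_ie^{-\beta|S_i|}\]
have mean and variance $O(K)$. So w.h.p.\ both are at most $C_1K$ for a constant $C_1$. By \eqref{e:dkw} we have $|\ell(x_i)-S_i|\le1$, and hence $L_\ell(y)\le C_1K$.

Round each coordinate of $x_i$ up to a multiple of $1/m$ to obtain $\tilde x_i$. Then $|\ell(\tilde x_i)-\ell(x_i)|\le1$. Put $h_i=\mathbb I[\ell(\tilde x_i)>0]$ and $w_i=(|\ell(\tilde x_i)|-1)^+$. Call $z$ a \emph{candidate} if
\[\sum_{i:\,z_i\ne h_i}w_i\le C_1K .\]
The left side is at most $L_\ell(z)$, so every satisfying labeling is a candidate. Since $w_i\ge|S_i|-3$, there is a constant $C_2$ with
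\begin{equation}\label{e:cand}
\beta C_1K+\sum_ie^{-\beta w_i}\le C_2K .
\end{equation}
The number of candidates is at most $e^{\beta C_1K}\prod_i(1+e^{-\beta w_i})\le e^{C_2K}$.

{\bf Part (ii).} Take $C=4C_2$. It suffices to treat the smallest $m$ that meets the hypothesis. For this $m$ we have $m=\Theta(\ln n)$ and $K=\Theta(\ln^2n)$, so the argument above applies. Since $1\le\beta w+e^{-\beta w}$, \eqref{e:cand} also shows that each candidate differs from $h$ in at most $C_2K$ places.

For each $t$, divide the examples into \emph{cells} according to their label and the value of $\tilde x_{ti}$. Call a cell small if it has fewer than $\sqrt n$ members. For each $t$, at most $m\sqrt n$ examples of each class lie in small cells. By symmetry within classes and independence over $t$, a given example lies in a small cell for three or more values of $t$ with probability $O(m^6n^{-3/2})$. So w.h.p.\ no example does.

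Now condition on all the $\tilde x_i$ and on the set of ranks that each contestant gives to each class. This determines the cells and the candidates. We may assume that \eqref{e:cand} holds, that $y$ is a candidate, and that no example lies in three small cells. The rankings remain independent, and the order inside each cell is uniformly random.

Fix a candidate $z\ne y$. It differs from $y$ on a set $D$ of size at most $2C_2K\le\sqrt n/2$. Pick $i\in D$ and a contestant $t$ for whom the cell of $i$ is not small. Given the ranks of the rest of $D$, the rank $r_t(i)$ is uniform on at least $\sqrt n/2$ values. At most one of these gives $z$ the correct $t$th score. So the probability that some candidate other than $y$ is satisfying is at most
\[e^{C_2K}(2/\sqrt n)^{m-2}\le n^{m/4}(2/\sqrt n)^{m-2}\to0.\qedhere\]
\end{proof}

\subsection{Tractability}
Given $\tau$, the labelings with loss at most $L_\ell(y)$ can be listed by depth-first search in polynomial time per labeling. All of them are candidates. With the smallest $m$ allowed in part (ii), the attack therefore runs w.h.p.\ in time $n^{O(\ln n)}$.

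\section{No Label Is Certain with Fewer than $m^*-O(1)$ Colluders}
To prove the lower bound we change some labels at will and then cancel the effect on all $m$ scores exactly. The cancellation uses pairs of examples. We make one member of each pair $(i,i')$ positive, and the choice of member contributes $\pm\frac12(x_i-x_{i'})$ to \eqref{e:sat}. We begin with three lemmas about such signed sums.

Let $n\ge7$ and $m\le n$. Let $\|\cdot\|$ be an inner-product norm on $\mathbb R^m$ with $\frac12\|\lambda\|_\infty\le\|\lambda\|\le|\lambda|$, and let $\|\cdot\|_*$ be its dual. Write
\[\cut\lambda=\min(1,\|\lambda\|),\qquad\mathcal B=[-\pi n,\pi n]^m,\qquad R=1/\sqrt{2m}.\]
Consider vectors $v_1,\dots,v_N\in[-1,1]^m$ with $\|v_j\|_*^2\le2m$. For $0<\gamma\le\frac12$, call them \emph{$\gamma$-spread} if, for every $\lambda\in\mathcal B$,
\[|\sin(\lambda\cdot v_j/2)|\ge\gamma\cut\lambda\quad\text{for at least $\gamma N$ indices }j.\]
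Deleting at most $\gamma N/2$ vectors from such a family leaves it $(\gamma/2)$-spread.

\begin{lemma}\label{l:fourier}
Let $v_1,\dots,v_N$ be $\gamma$-spread, with $N\ge100\gamma^{-4}m(m+\ln n)$. Suppose that $\|u\|_*^2\le\gamma^3N$, and that $u+\frac12\sum_j\epsilon_jv_j\in\frac1n\mathbb Z^m$ for all $\epsilon\in\{\pm1\}^N$. Then this vector is zero for at least $2^{N/2}$ choices of $\epsilon$.
\end{lemma}
\begin{proof}
Let $\Psi(\lambda)=\prod_j\cos(\lambda\cdot v_j/2)$. By Fourier inversion, the number of such choices is
\begin{equation}\label{e:inv}
2^N(2\pi n)^{-m}\int_{\mathcal B}\Psi(\lambda)\cos(\lambda\cdot u)\,d\lambda .
\end{equation}
Let $\mathcal E=\{\lambda:\|\lambda\|\le R\}\subset\mathcal B$. It contains a cube of side $1/m$, so its volume $V$ is at least $m^{-m}$. Put $a=\gamma^3/2$ and $B=aN/(2m)$. Then $B\ge25(m+\ln n)/\gamma$, which gives
\[B\ge m,\qquad e^B\ge2\pi nm,\qquad a^{m/2}e^{B/2}\ge8 .\]

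{\bf Outside $\mathcal E$.} Since $|\cos s|\le e^{-\frac12\sin^2s}$, we have $|\Psi(\lambda)|\le e^{-aN\cut\lambda^2}$. Hence
\[\int_{\mathcal B\setminus\mathcal E}|\Psi|\le V\int_1^\infty ms^{m-1}e^{-Bs^2}ds+(2\pi n)^me^{-2mB}\le2Ve^{-B},\]
where we used $s^{m-1}\le se^{m(s^2-1)/2}$ for $s\ge1$.

{\bf Inside $\mathcal E$.} Here $|\lambda\cdot v_j|\le1$, so $\Psi(\lambda)\ge e^{-\lambda^\top M\lambda/4}$, where $M=\sum_jv_jv_j^\top$. For $\lambda$ uniform in $\sqrt a\,\mathcal E$ we have $\E(\lambda\cdot v_j)^2=aR^2\|v_j\|_*^2/(m+2)\le2aR^2$. Jensen's inequality gives
\[\int_{\mathcal E}\Psi\ge Va^{m/2}e^{-B/2}\ge8Ve^{-B}.\]

It remains to control the factor $\cos(\lambda\cdot u)$. The spread condition at $\|\lambda\|=1$ implies $\lambda^\top M\lambda\ge4\gamma^3N\|\lambda\|^2$ for all $\lambda$. The function $\ln\cos(s/2)+s^2/8$ is concave on $[-1,1]$. So $\Psi$, restricted to $\mathcal E$, is $e^{-\lambda^\top M\lambda/8}$ times an even log-concave function. By the Brascamp--Lieb inequality \cite[Theorem~5.1]{BL76}, multiplying a Gaussian density by a log-concave function and renormalizing cannot increase the variance of a linear functional. Under the density proportional to $\Psi$ on $\mathcal E$, therefore,
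\[\E(\lambda\cdot u)^2\le4u^\top M^{-1}u\le\frac{\|u\|_*^2}{\gamma^3N}\le1,\]
and so $\E\cos(\lambda\cdot u)\ge\frac12$.

The integral in \eqref{e:inv} is thus at least $4Ve^{-B}-2Ve^{-B}$. The count is at least $2^N(2\pi nm)^{-m}e^{-B}\ge2^Ne^{-aN}\ge2^{N/2}$.
\end{proof}

\begin{lemma}\label{l:net}
There is a set $\mathcal N\subset\{\lambda\in\mathcal B:\|\lambda\|\ge R\}$ of size at most $n^{6m}$ with the following property. Let $\gamma\ge1/n$. If each $\lambda\in\mathcal N$ has at least $\gamma N$ indices $j$ with $|\sin(\lambda\cdot v_j/2)|\ge2\gamma\cut\lambda$, then the $v_j$ are $\gamma$-spread.
\end{lemma}
\begin{proof}
Take an $n^{-4}$-net of the indicated region in the maximum norm. Moving $\lambda$ to a nearest net point changes the two sides of the inequality by at most $2n^{-3}\le\gamma R$ in total. This handles $\|\lambda\|\ge R$. If $0<\|\lambda\|<R$, use the indices that work for $R\lambda/\|\lambda\|$ and the concavity of the sine on $[0,\frac12]$.
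\end{proof}

For $1/n\le\eta\le1$, call a set $\mathcal R$ of ranks \emph{$\eta$-thick} if, for each integer $1\le h\le\eta n$, at least $\eta n$ elements $r\in\mathcal R$ have $r+h\in\mathcal R$.

\begin{lemma}\label{l:thick}
Let $\mathcal R$ be $\eta$-thick, $|\omega|\le\pi n$ and $\psi\in\mathbb R$. Then at least $\eta n/2$ elements $r\in\mathcal R$ satisfy $|\sin(\psi+\frac{\omega r}{2n})|\ge\eta\min(1,|\omega|)/13$.
\end{lemma}
\begin{proof}
Let $h\le\eta n$ be the largest integer with $h|\omega|\le\pi n$. Then $h|\omega|/n\ge\frac12\min(\eta|\omega|,\pi)$, so $|\sin\frac{\omega h}{2n}|\ge\eta\min(1,|\omega|)/(2\pi)$. Since $|\sin(s-s')|\le|\sin s|+|\sin s'|$, one of $r$ and $r+h$ satisfies the claim whenever both lie in $\mathcal R$. Each rank belongs to at most two such pairs.
\end{proof}

\begin{proposition}\label{p:none}
For independent contestants there is a constant $C$ such that, if $K\ge Cm\ln n$, then w.h.p.\ every set $T$ of at most $K/(Cm)$ examples is free. Moreover, each assignment of labels to $T$ extends to at least $e^{K/C}$ satisfying labelings.
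\end{proposition}
\begin{proof}
The hypothesis gives $m\le(\ln n)/I$. We may assume that $m$ exceeds a large constant $m_0$, since otherwise we can add contestants, which changes $K$ and $m$ only by constant factors. We will choose $m_0$ after the other constants, and $C$ last. The constants implicit in $O$, $\Omega$ and $\Theta$ depend on neither.

{\bf Step 1: Borderline examples.}
Choose $s_b$ so that the density proportional to $e^{-\beta_bs}$ on $[s_b,s_b+3]$ has mean zero. Call an example $i$ of class $b$ \emph{borderline} if $S_i\in[s_b,s_b+3]$. By \eqref{e:tilt} this has probability $\Theta(K/n)$. Take $N=\lfloor\kappa K\rfloor$, with $\kappa>0$ small enough that w.h.p.\ each class has at least $4N$ borderline examples.

Given the set of borderline examples, their vectors $U_i$ are independent and have the following properties:
\begin{itemize}
\item The coordinates of $U_i$ are exchangeable.
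\item We have $|S_i|\le3$, and $\E S_i\to0$ as $m\to\infty$, by \eqref{e:tilt}.
\item Any two coordinates have joint density $O(1)$. Indeed, by \eqref{e:tilt} for $m-2$ contestants, the probability of being borderline is $O(K/n)$ whatever those two coordinates are.
\end{itemize}

The measures $(1-\rho)G_0$ and $\rho G_1$ are different and sum to Lebesgue measure. So one of them gives some interval $J$ mass at least $|J|/2+2\eta$, with $\eta>0$. By the symmetry between the classes, assume it is the first. W.h.p., for each $t$, the negative examples with $U_{ti}\in J$ occupy at least $(|J|/2+2\eta-o(1))n$ out of $(|J|+o(1))n$ consecutive ranks. This set of ranks meets each shift of itself by $h\le\eta n$ in at least $(3\eta-o(1))n$ points. Thus the set $\mathcal R_t$ of ranks that contestant $t$ gives to negative examples is $\eta$-thick.

Arrange the first $4N$ borderline negative examples, in order of index, into pairs $(i_j,i_j')$, and put $v_j=x_{i_j}-x_{i_j'}$. Split these $2N$ pairs into two halves of size $N$. With $\bar\lambda$ denoting the mean of the coordinates of $\lambda$, we use the dual norms
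\[\|\lambda\|^2=|\lambda-\bar\lambda\one|^2+\bar\lambda^2,\qquad\|v\|_*^2=|v-\bar v\one|^2+(v\cdot\one)^2 .\]
They reflect the fact that the $v_j$ have bounded coordinate sums. We have $\frac12\|\lambda\|_\infty\le\|\lambda\|\le|\lambda|$, and \eqref{e:dkw} gives $\|v_j\|_*^2\le m+16\le2m$.

{\bf Step 2: W.h.p.\ each half is $\gamma$-spread, for a constant $\gamma>0$.}
Fix $\lambda\in\mathcal N$. We show that each half has $\Omega(N)$ indices with $|\sin(\lambda\cdot v_j/2)|=\Omega(\cut\lambda)$. Outside an event of probability $o(1)$ that does not depend on $\lambda$, this will fail with probability $e^{-\Omega(N)}$. Since $N=\Omega(Cm\ln n)$, a union bound and Lemma~\ref{l:net} then prove the claim.

\emph{Case 1: $|\lambda_t|\ge\cut\lambda/2$ for some $t$.}
Call a negative example \emph{possible} if $S_i-U_{ti}\in[s_0-1,s_0+3]$, and \emph{safe} if $S_i-U_{ti}\in[s_0,s_0+2]$. These properties do not involve contestant $t$. Safe examples are borderline, and borderline negative examples are possible. By \eqref{e:tilt} for $m-1$ contestants, both properties have probability $\Theta(K/n)$. Chernoff bounds show that w.h.p., for every $t$, each half has $\Omega(N)$ pairs with $i_j$ safe, and there are $O(K)$ possible examples. For large $m_0$, the latter number is at most $\eta n/4$.

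Condition on the guesses of all other contestants, on the unordered set of contestant $t$'s guesses in each class, and on contestant $t$'s guesses for the positive examples and for the examples that are possible but not safe. This determines the pairs, the set $\mathcal R_t$, and the two counts above. The remaining negative examples receive the remaining ranks of $\mathcal R_t$ in uniformly random order.

Reveal $r_t(i_j')$ and then $r_t(i_j)$, one pair at a time. At any point, at most $\eta n/4$ ranks of $\mathcal R_t$ have been used. If $i_j$ is safe, Lemma~\ref{l:thick} with $\omega=\lambda_t$ shows that $|\sin(\lambda\cdot v_j/2)|\ge\eta\cut\lambda/26$ with conditional probability at least $\eta/4$. A Chernoff bound completes this case.

\emph{Case 2: $\|\lambda\|_\infty<\cut\lambda/2$.}
Now $|\lambda-\bar\lambda\one|^2\ge\frac34\|\lambda\|^2$. Averaging over maximum matchings of $\{1,\dots,m\}$, we find one whose edges $e=\{t,t'\}$ satisfy
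\[\sum_e(\lambda_t-\lambda_{t'})^2\ge|\lambda-\bar\lambda\one|^2 .\]
Condition on the set of borderline examples. Fix $j$, write $X=U_{i_j}$ and $X'=U_{i_j'}$, and put
\[g_e=\tfrac14(\lambda_t-\lambda_{t'})(X_t-X_{t'}),\qquad A^2=\sum_eg_e^2 .\]
The bounded joint density gives $\E(X_t-X_{t'})^2=\Omega(1)$. So $\E A^2$ is a constant fraction of the upper bound $\frac1{16}\sum_e(\lambda_t-\lambda_{t'})^2$ on $A^2$. It follows that $A=\Omega(\|\lambda\|)$ with probability $\Omega(1)$.

Swap the two coordinates of $X$ on each edge independently with probability $\frac12$. This preserves the law of $X$. It turns $\lambda\cdot(X-X')/2$ into $Z=\psi+\sum_e\pm g_e$, where $\psi$ depends only on $X$ and $X'$. Given $X$ and $X'$, let $Z'$ be an independent copy of $Z$. Since $|g_e|\le\frac14$,
\[\E\sin^2(Z-Z')=\frac{1-\prod_e\cos^2(2g_e)}2\ge\frac{1-e^{-4A^2}}2,\qquad\E\sin^4(Z-Z')\le\min(1,12A^4).\]
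By the Paley--Zygmund inequality, $|\sin(Z-Z')|=\Omega(\min(1,A))$ with probability $\Omega(1)$. The same holds for $|\sin Z|$, because $|\sin(Z-Z')|\le|\sin Z|+|\sin Z'|$.

Hence $|\sin(\lambda\cdot(X-X')/2)|=\Omega(\cut\lambda)$ with probability $\Omega(1)$, independently over $j$, and a Chernoff bound applies. On the event \eqref{e:dkw}, replacing $X-X'$ by $v_j$ changes the sine by at most $mn^{-1/3}=o(R)$. This is negligible, as $\cut\lambda\ge R$.

{\bf Step 3: Approximate cancellation.}
Let $Q$ consist of the first $2N$ borderline positive examples. Put $\xi_i=x_i-\tau\one$ and
\[u_0=\frac12\sum_{j=1}^{2N}(\xi_{i_j}+\xi_{i_j'})-\sum_{i\in Q}\xi_i .\]
Replacing each $x_i$ by $U_i$ changes $u_0$ by $O(Nmn^{-1/3})=o(N)$ in the dual norm. Given the set of borderline examples, the vectors $U_i-\tau\one$ in this sum are independent and have squared dual norm at most $m+9$. By exchangeability, each has mean $(\E S_i/m)\one$, whose dual norm is $|\E S_i|$. So the mean of the sum has dual norm at most $4N\max|\E S_i|$, and the deviation from the mean has second moment $O(Nm)=o(N^2)$. Taking $m_0$ large, we get $\|u_0\|_*\le\gamma^2N/4$ w.h.p.

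The rest of the proof is deterministic, so it covers all sets $T$ at once. Fix $T$ of size $k\le\gamma^2N/(32m)$ and an assignment of labels to it. Discard the pairs and the members of $Q$ that meet $T$. We will obtain $z$ from $y$ by imposing the assignment on $T$, making every remaining member of $Q$ negative, and making one member of each remaining pair positive. After discarding at most $2k$ further pairs or members of $Q$, this preserves the class sizes. Let $\epsilon_j=1$ if we choose $i_j$, and $\epsilon_j=-1$ if we choose $i_j'$. Then
\[\sum_i(z_i-y_i)x_i=\sum_i(z_i-y_i)\xi_i=u+\frac12\sum_j\epsilon_jv_j ,\]
where the last sum is over the remaining pairs. This vector always lies in $\frac1n\mathbb Z^m$. The vector $u$ differs from $u_0$ by at most $4k$ terms, each of dual norm at most $2m$. Therefore $\|u\|_*\le\gamma^2N/2$. At most $3k\le\gamma N/2$ pairs have been discarded.

{\bf Step 4: Exact cancellation.}
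For $\|\lambda\|=1$, the remaining pairs of the first half satisfy $\frac12\sum_j|\lambda\cdot v_j|\ge\gamma^2N/2$. The left side is the support function of the convex set $\{\frac12\sum_j\alpha_jv_j:|\alpha_j|\le1\}$, so this set contains $-u$. Choose $\alpha$ to be a vertex of the polytope of representations of $-u$. It has at most $m$ coordinates other than $\pm1$. Round these independently to signs with means $\alpha_j$. The expected squared dual norm of the error is at most $m^2/2$. So we can fix the signs in the first half such that $u'=u+\frac12\sum_j\epsilon_jv_j$ has $\|u'\|_*^2\le m^2$.

The second half still has at least $N/2$ vectors and is $(\gamma/2)$-spread. Since $m=O(\ln n)$, we have $N=\Omega(Cm(m+\ln n))$. For large $C$, Lemma~\ref{l:fourier} applies to this half and to $u'$. It gives at least $2^{N/4}$ choices of signs for which $z$ satisfies \eqref{e:sat}, and these give distinct labelings. As $N=\Theta(K)$, the proposition follows.
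\end{proof}

\begin{corollary}
For independent contestants there is a constant $C$ such that the following hold w.h.p. If $m\le m^*-C$, then no label is certain, and the number of satisfying labelings is $\exp(\Theta(ne^{-mI}/\sqrt m))$. If $m\ge m^*+C$, then every label is certain.
\end{corollary}
\begin{proof}
The ratio $K/(m\ln n)$ decreases in $m$. At $m=m^*+j$ with $j$ bounded, it equals $(1+o(1))I^{3/2}e^{-jI}$. Apply Propositions~\ref{p:all} and~\ref{p:none}.
\end{proof}

In particular, a bounded number of extra colluders reduces the number of satisfying labelings from $e^{\Theta(\ln^2n)}$ to one.

\section{With Correlated Guesses, Certainty Still Requires Small Loss}
We now drop independence. Start from arbitrary rankings. In each, choose a block of at least $\sigma n$ consecutive ranks and shuffle it uniformly, independently for each contestant. This covers guesses that take at most $1/\sigma$ values, with ties broken at random before submission. Define
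\[\Delta(y)=\min\{L_\ell(y):\ |\lambda_0|+\|\lambda\|_1=1\}.\]
With this normalization $|\ell(x_i)|\le1$, so Proposition~\ref{p:loss} certifies a label only if $\Delta(y)<1$. For constant $\sigma$, no attack can relax this requirement by more than a factor $O(m^6\ln n)$.

\begin{proposition}\label{p:corr}
There is an absolute constant $C$ such that, for each $k\ge1$, the following holds with probability at least $1-1/n$. For every labeling $y$ with $\Delta(y)\ge Cm^6\sigma^{-5}(k+\ln n)$, every set of $k$ examples is free.
\end{proposition}
\begin{proof}
Since $\Delta(y)\le n$, we may assume $n\ge Cm^6\sigma^{-5}(k+\ln n)$. Use the Euclidean norm and put $\gamma=\sigma/(52m)$. Let $N$ be the least multiple of $m$ above $C_3m^6\sigma^{-4}(k+\ln n)$. Take $C_3$ large and then $C$ much larger, so that $2N\le\sigma n/8$. Before the shuffling, choose $N$ disjoint pairs of examples, with $N/m$ pairs assigned to each $t$ and having their first member in block $t$. Let $v_j$ be the difference of the two vectors $x_i$ in pair $j$.

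Fix $\lambda\in\mathcal N$ and let $t$ maximize $|\lambda_t|$. Condition on the other rankings, and reveal the ranks in the pairs assigned to $t$, second member first. The ranks of block $t$ form a $(\sigma/2)$-thick set, of which at most $\sigma n/8$ are ever used. By Lemma~\ref{l:thick}, each pair has $|\sin(\lambda\cdot v_j/2)|\ge2\gamma\cut\lambda$ with conditional probability at least $\sigma/8$. So at least $\sigma N/(16m)\ge\gamma N$ pairs do, except with probability $e^{-\sigma N/(64m)}\le n^{-7m}$. By Lemma~\ref{l:net}, the $v_j$ are $\gamma$-spread with probability at least $1-1/n$.

Now fix $y$, a set $T$ of size $k$, and an assignment to $T$. Discard the at most $k\le\gamma N/2$ pairs that meet $T$. Impose the assignment, and give both members of every remaining pair the label $\frac12$. This changes $\sum_iy_i(1,x_i)$ by at most $k+N$ in each coordinate.

Let the labels of all other examples range over $[0,1]$. The resulting changes form a convex set. Its support function at $(\lambda_0,\lambda)$ is the part of $L_\ell(y)$ contributed by those examples. When $|\lambda_0|+\|\lambda\|_1=1$, this is at least $\Delta(y)-k-2N\ge k+N$. So some fractional choice restores \eqref{e:sat}.

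At a vertex of the set of such choices, at most $m+1$ of these labels are fractional, and their sum is an integer. Round them while keeping that sum. The error $u$ in the second equation of \eqref{e:sat} has $|u|^2\le m(m+1)^2$. For large $C_3$, Lemma~\ref{l:fourier} with parameter $\gamma/2$ selects one positive member of each pair so as to cancel $u$ exactly.
\end{proof}

\section{Conclusion}
We have determined the reach of the collusion attack suggested in \cite{W16} for independent contestants with a common ROC curve. A coalition of size about $(\ln n)/I$ deduces the whole test set, even if no member is especially accurate. It deduces nothing with certainty until plain rank averaging is already down to $O(\ln^2n)$ mistakes, and the two regimes are separated by a bounded number of contestants.

The lower bounds continue to hold if the oracle rounds its answers or hides the class sizes, since this only adds satisfying labelings. They concern certainty alone: a coalition below the threshold can still predict most labels well. We have not optimized the constants, and we leave open the exact threshold for contestants with different ROC curves and the best power of $m$ in Proposition~\ref{p:corr}.

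\end{document}
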